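\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}

\title{\bf Byzantine-Resilient Online Learning of Distributions, Covariances and Regressions: A Likelihood-Screening Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study robust learning when $m$ workers reveal their samples a few coordinates at a time, an $\epsilon$ fraction of them may be Byzantine, and the server must fix the conditional law of each new block of coordinates as it arrives. Kane, Diakonikolas, Xiao and Liu introduced this online model for mean estimation. They left open the cases of unknown Gaussians, covariance estimation, linear regression and more general tasks. We give a method for all of these, based on screening workers by their movement in log-likelihood against the server's own benchmark. It learns any nondegenerate Gaussian online to total variation error $O(\epsilon)$ from polynomially many workers. This is the optimal offline error for the mean, the covariance and all successive regressions at once. For an arbitrary list of $N$ candidate distributions, also revealed round by round, the error is $O(\epsilon\log(1/\epsilon))$. We prove that the logarithm, which is absent offline, cannot be removed with any number of workers. Under oblivious contamination, the minimax rate is $\Theta(\epsilon\log(1/\epsilon)+\sqrt{(\log N)/m})$ when $N\ge\epsilon^{-1/2}$. None of the algorithms needs to know $\epsilon$.
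\end{abstract}

\section{Introduction}\label{sec:intro}

Many learning systems draw data from the same providers over a long period. Sensors report every hour, trial users rate one feature after another, and worker machines answer a parameter server in every iteration. Two difficulties then occur together. Some providers may be Byzantine, and each estimate is acted upon before the later data that might expose them has arrived. Robust estimators with dimension-free error inspect all coordinates of a sample jointly. Running one afresh in every round lets the attackers cause a new error each time.

Kane, Diakonikolas, Xiao and Liu \cite{KDXL} formalized this situation as \emph{online robust estimation}. Their results have two limitations: i) they concern only means; and ii) they reach the optimal Gaussian error $O(\epsilon)$ only for identity covariance, with a sample size exponential in the dimension. They ask for the optimal online error for the mean of a Gaussian with unknown covariance, even with unlimited data \cite[Question 5]{KDXL}. They also ask whether more general tasks, including covariance estimation and linear regression, can be learned in their model.

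We answer these questions with a screening rule that loosely resembles that of Yang, Zhang, Fang and Liu \cite{YZFL}. Their LICM-SGD algorithm judges each worker by its displacement from the benchmark of the previous iteration. It drops those that move too far and averages the rest, without knowing how many attackers there are. Their rule acts on gradients, and ours on likelihoods. Our results are as follows, with $\alpha$ denoting the target statistical error.
\begin{itemize}
\item Every nondegenerate Gaussian on $\R^d$ can be learned online, by a Gaussian, to total variation error $O(\epsilon+\alpha)$. No bound on its mean or condition number is needed. Against Byzantine attackers who see all the data in advance, $\mathrm{poly}(d/\alpha)$ workers suffice. Under oblivious contamination, $O(d^2\alpha^{-2}\log(d/\alpha))$ suffice, which is optimal up to the logarithm.
\item For any $N$ candidate distributions, with arbitrary dependence between rounds, error $O(\epsilon\log(1/\epsilon))$ is attainable against Byzantine attackers. Under oblivious contamination the expected error is $O(\epsilon\log(1/\epsilon)+\sqrt{(\log N)/m})$, whatever the number of rounds.
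\item When the candidates are themselves revealed round by round, every online algorithm has error $\Omega(\epsilon\log(1/\epsilon))$ on some list, for every number of workers. The offline error is $O(\epsilon)$, so early commitment costs exactly a logarithmic factor.
\end{itemize}

These results are statistical. The Gaussian algorithm takes exponential time, and we report no experiments. Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} defines the model. Section~\ref{sec:alg} gives the algorithms and their guarantees, and Section~\ref{sec:conc} concludes. All proofs are in Section~\ref{sec:proofs}.

\section{Related Work}\label{sec:related}

The closest work falls into two groups.

The first group is offline robust estimation. Minimum distance estimation selects among $N$ candidates with total variation error $O(\epsilon+\sqrt{(\log N)/m})$ \cite{Yat,DL}; see \cite{BKM} for the best constant and \cite{BBS} for estimators based on bounded likelihood ratios. The same method learns Gaussians to error $O(\epsilon)$. Polynomial-time algorithms come within logarithmic factors of this \cite{DKKLMS}, and statistical query lower bounds indicate that they cannot reach $O(\epsilon)$, even for the mean \cite{DKS}. All of these methods read complete samples.

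The second group follows workers over time. In distributed optimization, LICM-SGD \cite{YZFL} compares consecutive iterations, and Alistarh, Allen-Zhu and Li \cite{AAL} remove workers whose accumulated statistics leave a confidence band. Their target is a final model. In \cite{KDXL}, the errors of all $T$ rounds count. For the mean of $\cN(\mu,I_d)$, that paper obtains error $O(\epsilon\sqrt{\log(1/\epsilon)}\log T)$ in polynomial time, and error $O(\epsilon)$ from $2^d\,\mathrm{poly}(d/\epsilon)$ samples. The second algorithm takes a median over groups of workers with the same discretized history, and requires independence between rounds. The last step of our Gaussian algorithm adapts this median.

We also borrow several tools from other settings. Our scores are stopped as in Wald's sequential test \cite{Wald} and censored as in Huber's robust version of it \cite{Huber}. The inner loop of Algorithm~1 has the audit-and-repair form used for multicalibration \cite{HKRR}. Algorithm~2 draws on specialist experts \cite{FSSW}, defensive forecasting \cite{VTS} and leave-one-out prediction \cite{HLW}. The lower bound is modeled on the double-or-nothing martingale, the classical example showing that martingale transforms \cite{Burk} are unbounded on $L^1$.

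\section{System Model and Problem Statement}\label{sec:model}

\textbf{Notation:} We write $\TV$ for total variation distance and $\KL$ for Kullback--Leibler divergence. Logarithms are natural unless marked. The letter $C$ denotes absolute constants, and $\mathtt{Med}$ is the median. A \emph{trajectory} is $x=(x_1,\dots,x_T)$, where each $x_k$ lies in a standard Borel space with a $\sigma$-finite reference measure. A \emph{kernel} is a conditional density $p_k(\cdot\mid x_{<k})$; we often suppress the history $x_{<k}$. Coupling two laws $P=\prod_kp_k$ and $V=\prod_kv_k$ one round at a time gives
\begin{equation}\label{eq:hybrid}
\TV(P,V)\le\sum_k\E_P\,\TV(p_k,v_k).
\end{equation}

There are a server, $m$ workers, and $N\ge2$ candidate laws $P^j=\prod_kp^j_k$, fixed before the data are drawn. In round $k$, the server receives a report $x_{ik}$ from each worker $i$, together with the kernels $p_k^1,\dots,p_k^N$. It then publishes a kernel $u_k$, which it can never revise. Its estimate is $U=\prod_ku_k$.

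\begin{assum}[Approximate Candidate]\label{as:1}
The workers' original trajectories are i.i.d.\ from a law $Q$. Some candidate $P^*=P^{j^*}$ satisfies $\TV(Q,P^*)\le\epsilon$, where $\epsilon\in(0,1/2]$ is unknown.
\end{assum}

\begin{assum}[Attack Models]\label{as:2}
In the \emph{oblivious model}, the workers report their original trajectories, so the attack consists in the choice of $Q$. In the \emph{Byzantine model}, an adversary also inspects all original trajectories in full and replaces up to $\epsilon m$ of them.
\end{assum}

The goal is to make $\TV(U,P^*)$ small. The Byzantine model with $Q=P^*$ is the strong contamination model of \cite{KDXL}. A list known in advance is a special case of our setting. Allowing the kernels to arrive late also covers candidates that use side information available only in round $k$.

In the \emph{Gaussian problem} no list is given. Instead, $\TV(Q,P)\le\epsilon$ for an unknown $P=\cN(\mu,\Sigma)$ on $\R^d$ with $\Sigma\succ0$. A block of coordinates can be processed one coordinate at a time, so we take $T=d$. In round $k$ the server must publish a kernel $\cN(\hat f_k(x_{<k}),\hat v_k)$ with $\hat f_k$ affine. This is a linear regression of the new coordinate on the earlier ones. Equivalently, it fixes the entries $\hat\mu_k$ and $\hat\Sigma_{k1},\dots,\hat\Sigma_{kk}$ of the estimate $\hat P=\cN(\hat\mu,\hat\Sigma)$. Define
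\[
\Delta(P,\hat P)=\norm{\Sigma^{-1/2}(\hat\mu-\mu)}+\norm{\Sigma^{-1/2}\hat\Sigma\,\Sigma^{-1/2}-I}_F .
\]
We use the following known comparison. Its first part follows from Pinsker's inequality, and its second part is \cite[Theorem 1.8]{AAL23}.

\begin{fact}\label{fact}
There are absolute constants $c_0>0$ and $C_0\ge1$, with $C_0c_0\le1/2$, such that any two nondegenerate Gaussians satisfy $\TV\le C_0\Delta$, and satisfy $\Delta\le C_0\TV$ whenever $\TV\le c_0$.
\end{fact}

\section{A Likelihood-Screening Approach to Online Robust Learning}\label{sec:alg}

We describe the algorithms in Section~\ref{sub:alg} and state their guarantees in Section~\ref{sub:res}.

\subsection{The Likelihood-Screening Algorithms}\label{sub:alg}

The basic operation compares a candidate density $p$ with a benchmark density $u$ through a pointwise median.

\begin{defn}[Censored Ratio]\label{def:ratio}
For $\lambda\in(0,1/2]$, let
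\[
A(a)=\int((1-a)u-p)_+,\qquad B(b)=\int(p-(1+b)u)_+,\qquad c=\max\{A(\lambda),B(\lambda)\}.
\]
Let $a,b$ be the largest numbers in $[0,\lambda]$ with $A(a)=B(b)=c$. The censored ratio is
\[
R_\lambda[p,u]=\mathtt{Med}\{1-a,\ p/u,\ 1+b\},
\]
where $0/0=1$ and $p/0=\infty$ for $p>0$. For kernels, it is computed separately at each history.
\end{defn}

The numbers $a,b$ exist because $A$ and $B$ are continuous and nonincreasing with $A(0)=B(0)$. At least one of them equals $\lambda$.

Fix an accuracy $\alpha=2^{-J}$ with an integer $J\ge1$, and let $\lambda_\ell=2^{-\ell}$. A \emph{test} is a pair $\tau=(j,\ell)$ with $1\le j\le N$ and $1\le\ell\le J$.

\begin{defn}[Score and Screen]\label{def:score}
Given benchmark kernels $u_1,\dots,u_T$ and a test $\tau=(j,\ell)$, define functions of a trajectory by $S_0^\tau=0$ and
\begin{equation}\label{eq:score}
W_k^\tau=\mathbf 1\{|S_{k-1}^\tau|\le\lambda_\ell\},\qquad
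S_k^\tau=S_{k-1}^\tau+W_k^\tau\log R_{\lambda_\ell}[p_k^j,u_k].
\end{equation}
\end{defn}

A trajectory \emph{survives} while $W_k^\tau=1$. Once it is screened out, its score is frozen and it stays out. Each increment has absolute value at most $2\lambda_\ell$. Hence, for every trajectory, honest or not,
\begin{equation}\label{eq:range}
|S_k^\tau|\le3\lambda_\ell .
\end{equation}

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1:} Likelihood Screening for the Byzantine Model.
\smallskip\hrule\smallskip
\noindent\textbf{Main Loop:} In round $k$:
\begin{enumerate}
\item Start from the kernel $u=\frac1N\sum_jp_k^j$.
\item While some test $\tau=(j,\ell)$ satisfies
\begin{equation}\label{eq:audit}
\frac1m\sum_{i=1}^mW_k^\tau(x_i)\log R_{\lambda_\ell}[p_k^j,u](x_i)>\frac{\alpha^2}{T},
\end{equation}
replace $u$ by $R_{\lambda_\ell}[p_k^j,u]\,u$ at all histories with $W_k^\tau=1$. Here $x_i$ denotes the reports of worker $i$ so far.
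\item Publish $u_k=u$.
\end{enumerate}
\hrule\medskip

The second algorithm handles the workers one at a time and averages over the tests that each worker survives.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 2:} Likelihood Screening for the Oblivious Model.
\smallskip\hrule\smallskip
\noindent\textbf{Initialization:}
\begin{enumerate}
\item Let $\zeta=1/(mT)$, $K=\lceil2\zeta^{-2}\log N\rceil$ and $\pi_{(j,\ell)}=2^{\ell-J-1}/N$. Draw an index $i_0\in\{1,\dots,m\}$ and seeds $n_{ik}\in\{0,\dots,K-1\}$, uniformly and independently. Set all running scores $s_i^\tau$ to zero.
\end{enumerate}
\noindent\textbf{Main Loop:} In round $k$, for $i=1,\dots,m$ in turn:
\begin{enumerate}
\item[2.] Let $p^j=p_k^j(\cdot\mid x_{i,<k})$. For each $\tau=(j,\ell)$, set
\[
\Phi_\tau=\pi_\tau\exp\Big(\sum_{i'}s_{i'}^\tau\Big),\qquad
W^\tau=\mathbf 1\{|s_i^\tau|\le\lambda_\ell\},\qquad
\omega_\tau=\frac{W^\tau\Phi_\tau}{\sum_{\tau'}\Phi_{\tau'}}.
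\]
\item[3.] Starting from $u^{(0)}=\frac1N\sum_jp^j$, compute for $0\le n<K$
\[
g_n=\sum_{\tau=(j,\ell)}\omega_\tau\big(R_{\lambda_\ell}[p^j,u^{(n)}]-1\big),\qquad u^{(n+1)}=(1+\zeta g_n)\,u^{(n)}.
\]
Let $u_{ik}=u^{(n_{ik})}$.
\item[4.] Add $W^\tau\log R_{\lambda_\ell}[p^j,u_{ik}](x_{ik})$ to each $s_i^\tau$.
\end{enumerate}
\noindent\textbf{Output:} In round $k$, publish the following kernel $u_k$. Its value at a history $x_{<k}$ is the density $u_{i_0k}$ that the loop produces when the first $k-1$ reports of worker $i_0$ are replaced by $x_{<k}$.
\smallskip\hrule\medskip

For Gaussians, we build a candidate list as the data arrive and round the benchmark to a Gaussian kernel. A \emph{quadric set} is a set on which a polynomial of degree at most two is positive.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 3:} Likelihood Screening for Gaussians.
\smallskip\hrule\smallskip
\noindent\textbf{Initialization:}
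\begin{enumerate}
\item Let $\rho=c_0/3$. For each $k$, fix a maximal $\rho$-separated set $\mathcal G_k$, in total variation, of nondegenerate Gaussians on $\R^k$. It is countable; fix an enumeration. Also fix an $(\alpha/d)$-net $\Theta_k$, of size at most $(Cd/\alpha)^{k+1}$, inside
\[
\{(\beta_0,\beta,v)\in\R\times\R^{k-1}\times\R:\ |\beta_0|\le1,\ \norm\beta\le1,\ 1/2\le v\le3/2\}.
\]
\end{enumerate}
\noindent\textbf{Main Loop:} In round $k$:
\begin{enumerate}
\item[2.] Let $G_k$ be the first member of $\mathcal G_k$ that gives every quadric set a probability within $2\rho$ of its frequency among the reports $x_{i,\le k}$. If none does, take any member.
\item[3.] Let $z$ be $x_{\le k}$ whitened by the mean and lower triangular Cholesky factor of $G_k$. The list $\mathcal K_k$ consists of the kernels under which $z_k\sim\cN(\beta_0+\langle\beta,z_{<k}\rangle,v)$, for $(\beta_0,\beta,v)\in\Theta_k$.
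\item[4.] Obtain $u_k$ from Algorithm 1 or 2, according to the attack model, run with the candidates $\mathcal K_1\times\dots\times\mathcal K_d$. In the oblivious model, Steps 2 and 4 use disjoint halves of the workers.
\item[5.] For $g\in\mathcal K_k$, let $t(g)$ be the least $t\ge0$ such that $\TV(g,u_k)\le t$ with probability at least $2/3$ over a history drawn from $u_1\cdots u_{k-1}$. Publish a minimizer $\hat g_k$ of $t(g)$.
\end{enumerate}
\hrule\medskip

\begin{rem}
i) The rule \eqref{eq:score} plays the role of the selection rule of LICM-SGD \cite{YZFL}. Censoring limits how far a worker moves against the benchmark in one round, the screen drops workers that have moved too far, and \eqref{eq:audit} averages the evidence of the survivors. By \eqref{eq:range}, an attacker's effect on a test is bounded over the whole run. ii) LICM-SGD reads its threshold from the movement of the median. We run all dyadic thresholds together, which likewise avoids any knowledge of $\epsilon$. iii) Every test keeps its own set of survivors. All tests can be satisfied together because the benchmark may depend on the history. This is why Algorithm~3 passes through a non-Gaussian estimate.
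\end{rem}

\subsection{Main Theoretical Results}\label{sub:res}

The first lemma shows that, under $p$, the expected increment of a score accounts for both the mass removed by censoring and the discrepancy that remains.

\begin{lem}[Properties of the Censored Ratio]\label{lem:ratio}
Let $r=R_\lambda[p,u]$, and let $c$ be as in Definition~\ref{def:ratio}. Then $ru$ is a probability density, $ru\le\max\{p,u\}$, $\TV(p,ru)=c$, and
\[
\int p\log r\ \ge\ \KL(ru\,\|\,u)+\lambda c/2 .
\]
\end{lem}

For any benchmark $U$, define the normalized expected score of $P^*$ and its survival event by
\[
\eta_\ell=\lambda_\ell^{-1}\,\E_{P^*}S_T^{(j^*,\ell)},\qquad \cE_\ell=\{|S_T^{(j^*,\ell)}|\le\lambda_\ell\}.
\]
The next lemma is deterministic. It converts small scores into accuracy with no loss in $T$.

\begin{lem}[Small Scores Certify Accuracy]\label{lem:cert}
For every $\ell\le J$, we have $\eta_\ell\ge0$ and:
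\begin{enumerate}
\item[i)] $U(\cE_\ell^c)\le52\,\eta_\ell/\lambda_\ell$;
\item[ii)] $P^*(F)\ge(1-\lambda_\ell)U(F)-2\eta_\ell$ for every event $F\subseteq\cE_\ell$;
\item[iii)] $\sum_k\E_{P^*}\big[\mathbf 1_{\cE_\ell}\min\{\TV(p_k^*,u_k),\lambda_\ell\}^2\big]\le4\lambda_\ell\eta_\ell$;
\item[iv)] $\TV(U,P^*)\le\lambda_\ell+106(\eta_1+\dots+\eta_\ell)$.
\end{enumerate}
\end{lem}

Both algorithms keep these scores small at all thresholds.

\begin{lem}[Score Bounds]\label{lem:score}
Suppose that Assumptions~\ref{as:1} and~\ref{as:2} hold.
\begin{enumerate}
\item[i)] Algorithm 1 makes at most $T\alpha^{-2}\log N$ updates per round. In the Byzantine model, if
\begin{equation}\label{eq:m}
m\ge18\alpha^{-2}\big(T^2\alpha^{-2}\log^2(NJ+1)+\log(J/\delta)\big),
\end{equation}
then $\eta_\ell\le12\epsilon+2\alpha$ for all $\ell$ and all attacks, on an event of probability at least $1-\delta$ determined by the original trajectories.
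\item[ii)] In the oblivious model, if $m\ge\alpha^{-2}\log(eN)$, then Algorithm 2 satisfies
\[
\E\,\eta_\ell\le6\epsilon+(J+2-\ell)\,2^{\ell-J}\alpha\le6\epsilon+2\alpha .
\]
\end{enumerate}
\end{lem}

Combining the two lemmas gives the guarantee for general lists.

\begin{thm}[Resilience for Arbitrary Candidates]\label{thm:upper}
Suppose that Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $\bar\epsilon=\max\{\epsilon,\alpha\}$. In the Byzantine model, under \eqref{eq:m}, Algorithm 1 satisfies $\TV(U,P^*)\le C\bar\epsilon\log(1/\bar\epsilon)$ with probability at least $1-\delta$. In the oblivious model, for $m\ge\alpha^{-2}\log(eN)$ and every $T$, Algorithm 2 satisfies
\[
\E\,\TV(U,P^*)\le C\big(\epsilon\log(1/\epsilon)+\alpha\big).
\]
\end{thm}

The logarithm counts the thresholds in Lemma~\ref{lem:cert}~iv). An attacker can force this loss, even in the oblivious model.

\begin{thm}[The Cost of Commitment]\label{thm:lower}
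Let $L\ge1$ be an integer with $4^L\epsilon\le1/2$. For every $m$ and every randomized online algorithm, there is an instance of the oblivious model with finite alphabets, $T=2L+1$ and $N=2^L$ on which
\[
\E\,\TV(U,P^*)\ge L\epsilon/6 .
\]
\end{thm}

Error of order $\min\{1,\sqrt{(\log N)/m}\}$ is unavoidable even offline and without contamination, by Assouad's lemma \cite{DL}. Therefore, for $\epsilon\le1/8$ and $N\ge\epsilon^{-1/2}$, the minimax error in the oblivious model, over all horizons and lists, is
\[
\Theta\Big(\min\Big\{1,\ \epsilon\log\frac1\epsilon+\sqrt{\frac{\log N}{m}}\Big\}\Big).
\]

Gaussians avoid the logarithm. Two Gaussian regressions that are close on a constant fraction of histories are close in mean square, so the analysis needs only one threshold.

\begin{thm}[Optimal Error for Mean, Covariance and Regression]\label{thm:gauss}
There are absolute constants $\epsilon_0,C>0$ such that the following holds in the Gaussian problem for all $\epsilon,\alpha\le\epsilon_0$. Suppose that $m\ge Cd^6\alpha^{-4}\log^2(d/\alpha)$ in the Byzantine model, or $m\ge Cd^2\alpha^{-2}\log(d/\alpha)$ in the oblivious model. Write the kernels of $P$ as $\cN(f_k,v_k)$. Then, with probability at least $0.9$, Algorithm 3 satisfies
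\[
\TV(P,\hat P)+\Delta(P,\hat P)+\Big(\sum_{k=1}^d\frac{\E_P(\hat f_k-f_k)^2}{v_k}\Big)^{1/2}\le C(\epsilon+\alpha).
\]
\end{thm}

In particular, $\norm{\hat\mu-\mu}\le C(\epsilon+\alpha)\norm{\Sigma}_{\mathrm{op}}^{1/2}$. Two Gaussians at total variation distance $\epsilon$ cannot be told apart under contamination, so the dependence on $\epsilon$ is optimal even offline. This answers Question 5 of \cite{KDXL}, and gives the optimal online error for Gaussian covariance estimation and Gaussian linear regression. Learning a Gaussian to error $\alpha$ takes $\Omega(d^2/\alpha^2)$ samples \cite{DMR}, so the oblivious sample size is optimal up to the logarithm.

\section{Conclusion}\label{sec:conc}

Screening workers by their movement against a benchmark extends online robust estimation from means to entire distributions. For Gaussians, early commitment costs only a constant factor in the error. For general lists of candidates, it costs a factor $\Theta(\log(1/\epsilon))$. Three questions remain open. Our Byzantine sample sizes are polynomial, but we do not claim that they are optimal. Theorem~\ref{thm:lower} uses candidates that arrive round by round, and does not decide whether the logarithm is needed for lists known in advance. Finally, we have not determined the best error of polynomial-time online covariance estimation.

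\section{Supplementary Material}\label{sec:proofs}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Lemma~\ref{lem:ratio}]
We have $ru=\mathtt{Med}\{(1-a)u,\,p,\,(1+b)u\}$, which lies between $u$ and $p$. Moreover,
\begin{equation}\label{eq:decomp}
p=ru-((1-a)u-p)_++(p-(1+b)u)_+ .
\end{equation}
The last two terms have disjoint supports, and each has integral $c$. Hence $\int ru=1$ and $\TV(p,ru)=c$. On these two supports, $r$ equals $1-a$ and $1+b$, respectively. Integrating \eqref{eq:decomp} against $\log r$ gives
\[
\int p\log r=\KL(ru\,\|\,u)+c\log\frac{1+b}{1-a}.
\]
Since $\max\{a,b\}=\lambda$, the last logarithm is at least $\log(1+\lambda)\ge\lambda/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
For parts i)--iii), we drop the indices $j^*$ and $\ell$. Let $r_k=R_\lambda[p_k^*,u_k]$, $c_k=\TV(p_k^*,r_ku_k)$ and $D_k=\KL(r_ku_k\,\|\,u_k)$. Since $W_k$ depends only on $x_{<k}$, Lemma~\ref{lem:ratio} gives
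\begin{equation}\label{eq:drift}
\lambda\eta=\sum_k\E_{P^*}\Big[W_k\int p_k^*\log r_k\Big]\ge\sum_k\E_{P^*}\big[W_k(D_k+\lambda c_k/2)\big]\ge0 .
\end{equation}
By Pinsker's inequality, $\TV(p_k^*,u_k)\le c_k+\sqrt{D_k/2}$. Hence
\[
\min\{\TV(p_k^*,u_k),\lambda\}^2\le2\min\{c_k,\lambda\}^2+D_k\le4(D_k+\lambda c_k/2).
\]
All $W_k$ equal one on $\cE$, so \eqref{eq:drift} proves iii).

We next introduce two auxiliary laws. Let $\tilde P$ use the kernel $p_k^*$ where $W_k=1$, and $u_k$ elsewhere. Let $V$ use $r_ku_k$ where $W_k=1$, and $u_k$ elsewhere. Then $dV=e^{S_T}dU$. The laws $\tilde P$ and $P^*$ have the same density on histories with $W_k=1$, and on trajectories in $\cE$. In particular, $\E_{\tilde P}S_T=\lambda\eta$. By \eqref{eq:hybrid} and \eqref{eq:drift},
\[
\TV(\tilde P,V)\le\sum_k\E_{P^*}[W_kc_k]\le2\eta .
\]
For $F\subseteq\cE$, this gives $P^*(F)=\tilde P(F)\ge V(F)-2\eta\ge e^{-\lambda}U(F)-2\eta$, which implies ii).

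By \eqref{eq:range}, $S_T$ ranges over an interval of length $6\lambda$. Thus $\E_VS_T\le\lambda\eta+6\lambda\cdot2\eta=13\lambda\eta$. Let $\psi(s)=se^s-e^s+1=\int_0^ste^t\,dt\ge0$. Since $\E_Ue^{S_T}=1$, we have $\E_U\psi(S_T)=\E_VS_T$. For $|s|\ge\lambda$, we have $\psi(s)\ge e^{-1/2}\lambda^2/2\ge\lambda^2/4$. Markov's inequality now proves i).

For iv), take any event $F$. For $1\le n\le\ell$, let $F_n$ consist of the points of $F$ that lie in $\cE_n$ but in none of $\cE_{n+1},\dots,\cE_\ell$. Let $F_0$ be the rest of $F$. Part i) gives $U(F_0)\le U(\cE_1^c)\le104\eta_1$. For $1\le n<\ell$, parts i) and ii) give
\[
U(F_n)-P^*(F_n)\le\lambda_nU(\cE_{n+1}^c)+2\eta_n\le104\eta_{n+1}+2\eta_n .
\]
Finally, $U(F_\ell)-P^*(F_\ell)\le\lambda_\ell+2\eta_\ell$. Adding these bounds proves iv).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
Both inner loops start at the uniform mixture $u^{(0)}$ of the candidate densities. Each update is a convex combination of the current density $u$ and densities of the form $R_\lambda[p^j,u]\,u$. By Lemma~\ref{lem:ratio} and induction, every iterate is a probability density bounded by $\max_jp^j\le Nu^{(0)}$. At a point where $u^{(0)}=0$, all censored ratios equal one. Consequently,
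\begin{equation}\label{eq:product}
\text{at every point, the product of the update factors of an inner loop is at most }N.
\end{equation}

\emph{Part i).} By \eqref{eq:audit}, the logarithm of each update factor has average greater than $\alpha^2/T$ over the workers. So \eqref{eq:product} allows at most $T\alpha^{-2}\log N$ updates in a round. When the loop ends, \eqref{eq:audit} fails for every test. Summing over rounds gives
\begin{equation}\label{eq:emp}
\frac1m\sum_iS_T^{(j^*,\ell)}(x_i)\le\alpha^2\le\alpha\lambda_\ell\qquad\text{for all }\ell .
\end{equation}

Call the sequence of tests used for updates, listed round by round, the \emph{transcript}. The candidates are fixed, so the transcript determines $U$ and all score functions. Pad each round's list to its maximal length with a blank symbol. This shows that the number of possible transcripts is at most $\exp(T^2\alpha^{-2}\log^2(NJ+1))$.

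Fix a transcript and an index $\ell$, and let $\phi=S_T^{(j^*,\ell)}/\lambda_\ell\in[-3,3]$. By Hoeffding's inequality, $\E_Q\phi$ exceeds the average of $\phi$ over the original trajectories by more than $\alpha$ with probability at most $e^{-m\alpha^2/18}$. Under \eqref{eq:m}, a union bound excludes this for all transcripts and all $\ell$, except with probability $\delta$. Replacing $\epsilon m$ trajectories changes the average by at most $6\epsilon$. Also $|\E_Q\phi-\E_{P^*}\phi|\le6\epsilon$. With \eqref{eq:emp}, we obtain $\eta_\ell\le2\alpha+12\epsilon$.

\emph{Part ii).} We have $|g_n|\le1/2$, and $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. Hence \eqref{eq:product} gives, at every point $y$,
\[
\frac1K\sum_{n<K}g_n(y)\le\frac{\log N}{\zeta K}+\frac\zeta4\le\zeta .
\]
Fix the reports. Step 4 multiplies $\sum_\tau\Phi_\tau$ by $1+g_{n_{ik}}(x_{ik})$. Given the earlier seeds, this factor has expectation at most $1+\zeta$. The sum starts below one and there are $mT$ steps, so its final expectation is at most $e$. By Jensen's inequality, the final running scores satisfy
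\begin{equation}\label{eq:regret}
\E\sum_is_i^\tau\le1+\log(1/\pi_\tau)\le(J+2-\ell)\log(eN)\qquad\text{for }\tau=(j,\ell).
\end{equation}

Let $U^{(i)}$ be the estimate published when $i_0=i$. It depends only on the seeds and the other workers, so it is independent of $x_i$. Its kernel at the history $x_{i,<k}$ is $u_{ik}$. By induction on $k$, its score function $S_T^\tau$ takes the value $s_i^\tau$ at $x_i$. Since $x_i\sim Q$, the score function of $U^{(i)}$ satisfies $\E[\E_QS_T^\tau]=\E s_i^\tau$. Averaging over $i_0$, and using \eqref{eq:range} and \eqref{eq:regret}, gives
\[
\E\,\eta_\ell\le6\epsilon+\frac{(J+2-\ell)\log(eN)}{m\lambda_\ell}\le6\epsilon+(J+2-\ell)\,2^{\ell-J}\alpha .
\]
The last bound in the lemma holds because $(n+2)2^{-n}\le2$ for integers $n\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:cert}~iv) with $\ell=\min\{J,\lceil\log_2(1/\epsilon)\rceil\}=\lceil\log_2(1/\bar\epsilon)\rceil$, so that $\lambda_\ell\le\bar\epsilon$. In the Byzantine model, Lemma~\ref{lem:score}~i) gives $\TV(U,P^*)\le\bar\epsilon+106\cdot14\,\ell\bar\epsilon$. In the oblivious model, Lemma~\ref{lem:score}~ii) and $\sum_{n\ge0}(n+2)2^{-n}=6$ give $\E\,\TV(U,P^*)\le\bar\epsilon+106(6\ell\epsilon+6\alpha)$.
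\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We construct a random instance and bound the error averaged over it.

A trajectory is $(z,A_1,B_1,\dots,A_L,B_L)$, where $z\in\{1,\dots,4m\}$ and the other entries are signs. Draw independent uniform signs $\xi_n(z)$ and $\sigma_n$, for all $n\le L$ and all $z$. For $z\le2m$, the \emph{spine} of $z$ is the trajectory
\[
(z,\xi_1(z),\sigma_1,\dots,\xi_L(z),\sigma_L).
\]
Let $h=2\epsilon$, $w_0=1$ and $w_n=w_{n-1}/4-h/2$. Since $h\le4^{-L}$, we have $w_n\ge4^{-n}-2h/3>0$ for $n\le L$.

We define $P^\sigma$ and $Q$ by the masses of prefixes, in units of $1/(4m)$. Under $P^\sigma$, each $z$ has mass $1$. Under $Q$, it has mass $1+h$ if $z\le2m$, and $1-h$ otherwise. After any history that is not a prefix of a spine, both laws use fair coins. Along a spine, with $w=w_{n-1}$, the masses are as follows.
\[
\begin{array}{l|cc}
\text{Prefix}&P^\sigma&Q\\\hline
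\text{follows the spine until just before }A_n&w&w+h\\
\text{leaves it at }A_n&w/2&w/2\\
\text{follows it through }A_n&w/2&w/2+h\\
\text{leaves it at }B_n&w/4+h/2&w/4+h/2\\
\text{follows it through }B_n&w/4-h/2&w/4+h/2
\end{array}
\]
The last row equals $(w_n,w_n+h)$, so the definition is consistent. We have $Q\ge P^\sigma$ on $\{z\le2m\}$ and $Q=(1-h)P^\sigma$ elsewhere. Thus $\TV(Q,P^\sigma)=h/2=\epsilon$. The candidates are the laws $P^{\sigma'}$ for all $\sigma'\in\{\pm1\}^L$, and $P^*=P^\sigma$. This list depends on $\xi$ but not on $\sigma$.

Condition on the server's randomness and on the first-round reports, which are independent of $\xi$ and $\sigma$. Let $Z$ be the set of values $z\le2m$ that no worker reported, so $|Z|\ge m$. We use two independence properties.
\begin{itemize}
\item For $z\in Z$, the sign $\xi_n(z)$ is uniform given the earlier signs of the spine and all that the server has seen through round $A_n$. Indeed, every candidate makes $A_n$ a fair coin, the earlier kernels do not involve $\xi_n$, and the reports involve $\xi_n$ only at reported values of $z$.
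\item The sign $\sigma_n$ is uniform given the earlier signs of the spine and all that the server has seen through round $B_n$. Indeed, $Q$ makes $B_n$ a fair coin, and the list does not depend on $\sigma$.
\end{itemize}
Let $F_{zn}$ and $H_{zn}$ be the events that a trajectory starts at $z$ and leaves the spine at $A_n$ and at $B_n$, respectively. Let $M_{zn}$ be the event that it follows this spine through $A_n$. Published kernels cannot be revised. For $z\in Z$, the two properties therefore give $\E\,U(F_{zn})=\E\,U(M_{zn})$ and $\E\,U(H_{zn})=\frac12\E\,U(M_{zn})$. So the function
\[
\phi=\sum_{z\in Z}\sum_{n\le L}\big(\mathbf 1_{H_{zn}}-\tfrac12\mathbf 1_{F_{zn}}\big)
\]
satisfies $\E[\E_U\phi]=0$. From the table,
\[
\E_{P^*}\phi=|Z|\,L\,\frac{h/2}{4m}\ge\frac{L\epsilon}{4}.
\]
The events in $\phi$ are disjoint, so $\phi$ takes values in $[-1/2,1]$. Hence $\E\,\TV(U,P^*)\ge L\epsilon/6$, and some fixed choice of $\xi$ and $\sigma$ satisfies the same bound.
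\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
We take $\epsilon_0$ small enough for the conditions that arise below. Let $P_{\le k}$ be the marginal of $P$ on the first $k$ coordinates.

\emph{Localization.} Quadric sets in $\R^d$ have VC dimension $O(d^2)$, and they include those that depend only on a prefix. For a class of VC dimension $D$, the expected largest gap between empirical frequencies and probabilities is at most $C\sqrt{D/m}$ \cite{DL}. Thus, with probability at least $0.99$, the original frequencies of all quadric sets are within $\rho/2$ of their $Q$-probabilities. If $2\epsilon\le\rho/2$, the reported frequencies are then within $\rho$ of the $P$-probabilities. We work on this event.

By maximality, some member of $\mathcal G_k$ is within $\rho$ of $P_{\le k}$, and it passes the check in Step 2. Any member that passes agrees with $P_{\le k}$ to within $3\rho$ on quadric sets. The set where one Gaussian density exceeds another is a quadric set. By Fact~\ref{fact},
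\begin{equation}\label{eq:local}
\TV(G_k,P_{\le k})\le c_0,\qquad \Delta(G_k,P_{\le k})\le1/2\qquad\text{for all }k .
\end{equation}

At most $e^{Ck^2}$ members of $\mathcal G_k$ satisfy \eqref{eq:local}. To see this, whiten by $P_{\le k}$. By Fact~\ref{fact}, their parameters satisfy $\norm{\mu'}+\norm{\Sigma'-I}_F\le1/2$, so $\Sigma'\succeq I/2$. Between two of them, $\Delta$ is at most twice the distance in this norm. They are therefore $\rho/(2C_0)$-separated in the norm, and a volume argument gives the count. In total, at most $e^{Cd^3}$ sequences $(G_1,\dots,G_d)$ satisfy \eqref{eq:local}.

\emph{The candidates.} Fix any such sequence. Under $P$, the vector $z$ of Step 3 is $\cN(\mu',\Sigma')$ with $\norm{\mu'}+\norm{\Sigma'-I}_F\le1/2$. The conditional law of $z_k$ is thus $\cN(\beta_0+\langle\beta,z_{<k}\rangle,v)$, where
\[
1/2\le v\le3/2,\qquad \norm\beta=\norm{(\Sigma'_{<k,<k})^{-1}\Sigma'_{<k,k}}\le1,\qquad |\beta_0|\le1 .
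\]
Take a nearest point of $\Theta_k$. Every unit linear form in $z$ has second moment at most $2$. By Fact~\ref{fact}, the resulting kernel is within $C\alpha/d$ of the true one in expected total variation. By \eqref{eq:hybrid}, the product $P^*$ of these kernels satisfies $\TV(P,P^*)\le C_1\alpha$ for an absolute constant $C_1\ge1$. The law $P^*$ is a nondegenerate Gaussian. Assumptions~\ref{as:1} and~\ref{as:2} now hold with $\epsilon'=\epsilon+C_1\alpha$ in place of $\epsilon$, and $\log N\le Cd^2\log(d/\alpha)$.

\emph{The score.} Let $\eta=200\epsilon'$, and choose $\ell$ so that $\lambda=\lambda_\ell$ lies in $[1000\eta,2000\eta)$. For small $\epsilon_0$ we have $\alpha\le\lambda\le c_0/2$, so this threshold is among those used.

In the Byzantine model, apply Lemma~\ref{lem:score}~i) to each of the $e^{Cd^3}$ possible lists, with $\delta=0.01e^{-Cd^3}$. The assumed sample size implies \eqref{eq:m}. A union bound gives $\eta_\ell\le14\epsilon'$ for the list actually produced, except with probability $0.01$. In the oblivious model, condition on the first half of the workers, which fixes the list. Lemma~\ref{lem:score}~ii) gives $\E\,\eta_\ell\le8\epsilon'$. Since $\eta_\ell\ge0$, Markov's inequality gives $\eta_\ell\le\eta$ except with probability $0.04$. In both models, \eqref{eq:local} and $\eta_\ell\le\eta$ hold together with probability at least $0.9$. The rest of the proof is deterministic.

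\emph{The quantile step.} By Lemma~\ref{lem:cert}~i) and ii), every event $F$ with $U(F)\ge1/3$ satisfies
\begin{equation}\label{eq:transfer}
P^*(F\cap\cE_\ell)\ge\tfrac12\big(\tfrac13-0.052\big)-0.001\ge\tfrac18 .
\end{equation}
Let $t_k=t(p_k^*)$. The event $\{\TV(p_k^*,u_k)\ge t_k\}$ has $U$-probability at least $1/3$. By \eqref{eq:transfer} and Lemma~\ref{lem:cert}~iii),
\[
\sum_k\min\{t_k,\lambda\}^2\le32\lambda\eta<\lambda^2 .
\]
Hence every $t_k$ is less than $\lambda$, and $\sum_kt_k^2\le32\lambda\eta\le C\eta^2$.

Since $t(\hat g_k)\le t_k$, each of $\hat g_k$ and $p_k^*$ is within $t_k$ of $u_k$ with $U$-probability at least $2/3$. Both are so with $U$-probability at least $1/3$. By \eqref{eq:transfer}, we have $\TV(p_k^*,\hat g_k)\le2t_k\le c_0$ with $P^*$-probability at least $1/8$. Write $p_k^*=\cN(f_k^*,v_k^*)$ and $Y=(\hat f_k-f_k^*)/\sqrt{v_k^*}$, and let $\theta=2C_0t_k\le1/2$. Fact~\ref{fact} gives
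\[
|\hat v_k/v_k^*-1|\le\theta,\qquad P^*(|Y|\le\theta)\ge1/8 .
\]
Under $P^*$, the variable $Y$ is Gaussian or constant. The bound on the Gaussian density shows that its standard deviation is at most $7\theta$. Chebyshev's inequality then gives $|\E Y|\le21\theta$. Thus $\E Y^2\le C\theta^2$, and
\[
\E_{P^*}\KL(p_k^*\,\|\,\hat g_k)=\frac12\Big(\frac{v_k^*}{\hat v_k}-1-\log\frac{v_k^*}{\hat v_k}\Big)+\frac{v_k^*}{2\hat v_k}\,\E Y^2\le Ct_k^2 .
\]
The chain rule gives $\KL(P^*\,\|\,\hat P)\le C\eta^2$. By Pinsker's inequality and $\TV(P,P^*)\le C_1\alpha$, we obtain $\TV(P,\hat P)\le C(\epsilon+\alpha)$.

For small $\epsilon_0$ this is at most $c_0$. Fact~\ref{fact} then gives $\Delta(P,\hat P)\le\min\{C(\epsilon+\alpha),1/2\}$. In this range, the formula for the divergence between Gaussians gives $\KL(P\,\|\,\hat P)\le C\Delta(P,\hat P)^2$. Also $\hat\Sigma\preceq\frac32\Sigma$, so $\hat v_k\le\frac32v_k$ by monotonicity of Schur complements. The chain rule now yields
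\[
\sum_k\frac{\E_P(\hat f_k-f_k)^2}{v_k}\le3\,\KL(P\,\|\,\hat P)\le C(\epsilon+\alpha)^2 .\qedhere
\]
\end{proof}

\end{document}
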